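\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}

\title{\textbf{A Short Analysis of Stochastic Gradient Descent with Arbitrary Data Permutations, without a Drift Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
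\maketitle

\begin{abstract}
\citet{li2025unified} proved a nonconvex convergence theorem for permutation-based Stochastic Gradient Descent (SGD) in which the permutations may depend on one another across epochs. Like earlier analyses, their proof first bounds the drift of the iterates within an epoch by solving a self-bounding inequality. We give a proof without this step. We rewrite an epoch in terms of recentered gradients and expand the descent inequality one gradient at a time. The mean square of these gradients then cancels, so it never has to be estimated. An epoch takes one identity and two displayed estimates, and the theorem follows by summation. The result contains the original theorem with all its constants. It uses one smoothness constant instead of three, and it admits a step size $16$ times larger. We also recover the companion theorem for Federated Learning (FL).
\end{abstract}

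\section{Introduction}

Let $f_0,\ldots,f_{N-1}:\R^d\to\R$ be differentiable, and consider the problem
\[
\min_{\bx\in\R^d}\Big[f(\bx)\coloneqq\frac1N\sum_{n=0}^{N-1}f_n(\bx)\Big].
\]
An epoch of permutation-based SGD starts from a point $\bx^0=\bx$, takes a permutation $\pi$, and performs the $N$ updates $\bx^{n+1}=\bx^n-\gamma\nabla f_{\pi(n)}(\bx^n)$. Write $\bg=\nabla f(\bx)$. The effect of $\pi$ is measured by the \textit{order error} $\bar\phi$, the largest norm of a prefix sum of the vectors $\nabla f_{\pi(n)}(\bx)-\bg$. The main theorem of \citet{li2025unified} turns a recursive bound on the order errors into a convergence rate. It covers arbitrary permutations, random reshuffling, a single reused permutation, and gradient balancing (GraB, \citealp{lu2022grab}).

Their proof follows a standard route \citep{mishchenko2020random,mohtashami2022characterizing,lu2022grab}, which treats an epoch in three stages:
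\begin{itemize}
\item Drift. Bound $\Delta=\max_n\norm{\bx^n-\bx}_p$ in terms of $\Delta$ itself, $\bar\phi$ and $\norm{\bg}$, and solve for $\Delta$.
\item Descent. Expand the inner product of $\bg$ with the \textit{average} gradient of the epoch, discard a favorable square, and bound the remaining error by $\Delta$ through Jensen's inequality and smoothness.
\item Substitution. Insert the squared drift bound, and absorb the multiple of $\norm{\bg}^2$ that it brings.
\end{itemize}

The first and third stages can be avoided. Introduce, for the analysis only, the \textit{recentered gradients}
\[
\bv_n\coloneqq\nabla f_{\pi(n)}(\bx^n)-\nabla f_{\pi(n)}(\bx)+\bg,
\]
which have the form of the SVRG estimator \citep{johnson2013accelerating}. Let $V^2$ be the average of $\norm{\bv_n}^2$. The updates become
\[
\bx-\bx^n=\gamma\underbrace{\sum_{i<n}\bv_i}_{\text{norm at most }NV}
+\ \gamma\underbrace{\sum_{i<n}\big(\nabla f_{\pi(i)}(\bx)-\bg\big)}_{\text{norm at most }\bar\phi;\ \text{zero for }n=N}.
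\]
Expanding each $2\ip{\bg,\bv_n}$ \textit{separately} gives a gain of $V^2$ in the descent inequality. Half of this gain pays for the curvature of $f$. The other half pays for the errors $\norm{\bv_n-\bg}^2$, up to a multiple of $\bar\phi^2$. Hence $V$ disappears, whatever its size. The square discarded on the standard route measures only the endpoint of the epoch, whereas $V$ controls every partial sum of the $\bv_i$.

\begin{table}[ht]
\centering
\caption{The two proofs. The notation is defined in Section~\ref{sec:analysis}. The last two rows are evaluated under the hypotheses of \citet{li2025unified}, which include $\beta<255$.}
\label{tab:compare}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
& \textbf{\citet{li2025unified}} & \textbf{Theorem~\ref{thm:SGD}}\\
\midrule
Self-bounding inequality within an epoch & yes (their Lemma 5) & none\\
Absorption of $\norm{\bg}^2$ within an epoch & yes & none\\
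Smoothness constants & $L,\ L_{2,p},\ L_p$ & $L_{2,p}$\\
Upper limit on $\gamma N$ & $\min\{\frac1L,\frac1{32L_{2,p}},\frac1{32L_p}\}$ & $\frac1{2L_{2,p}}$\\
$c_1$ & $\frac{512}{255-\beta}$ & at most $\frac{1024}{512-\beta}<4$\\
$c_2$ & $\frac{2c_1}{1-A}$ & $\frac{c_1}{1-A}$\\
\bottomrule
\end{tabular}
\end{table}

This paper makes two contributions:
\begin{itemize}
\item Example ordering in SGD (Section~\ref{sec:analysis}). We prove the main theorem of \citet{li2025unified}, in a stronger form, by the cancellation above (see Table~\ref{tab:compare}). The complete proof is Appendix~\ref{apx:SGD}. The only result it cites is the textbook descent inequality.
\item Client ordering in FL (Section~\ref{sec:FL}). The same decomposition gives a short proof of their FL theorem.
\end{itemize}
The new part is the treatment of one epoch. The summation over epochs is that of \citet{li2025unified}, and the sources of the other ingredients are given in Appendix~\ref{apx:related}.

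\section{Convergence Analysis}
\label{sec:analysis}

\textit{Notations.} Fix $p\in[2,\infty]$. The symbols $\norm{\cdot}_p$ and $\norm{\cdot}$ stand for the $p$-norm and the Euclidean norm, so $\norm{\cdot}_p\le\norm{\cdot}$. A sum over $i<n$ starts at $i=0$. Numbered results and proofs of \citet{li2025unified} refer to the arXiv version of January 2025.

\subsection{Setup}

Let $f\ge f_\ast$ on $\R^d$, and put $F_0=f(\bx_0)-f_\ast$. Given a step size $\gamma>0$, epoch $q\in\{0,\ldots,Q-1\}$ computes
\begin{equation}\label{eq:SGD}
\bx_q^0=\bx_q,\qquad
\bx_q^{n+1}=\bx_q^n-\gamma\nabla f_{\pi_q(n)}(\bx_q^n)\quad(0\le n<N),\qquad
\bx_{q+1}=\bx_q^N.
\end{equation}
The permutations $\pi_q$ of $\{0,\ldots,N-1\}$ may come from any rule. All statements below are deterministic, so for a random rule they apply to every realization that satisfies the hypotheses.

\subsection{Order Error}

\begin{definition}[Order error, \citealp{lu2022general,lu2022grab}]
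For epoch $q$, set
\[
\bar\phi_q\coloneqq\max_{1\le n\le N}\norm{\sum_{i<n}\big(\nabla f_{\pi_q(i)}(\bx_q)-\nabla f(\bx_q)\big)}_p.
\]
\end{definition}

\begin{assumption}[\citealp{li2025unified}]\label{asm:order}
For an integer $0\le\nu\le Q$ and nonnegative numbers $A_1,\ldots,A_\nu$, $B_0,\ldots,B_\nu$ and $D$,
\[
\bar\phi_q^2\le\sum_{i=1}^{\nu}A_i\bar\phi_{q-i}^2+\sum_{i=0}^{\nu}B_i\norm{\nabla f(\bx_{q-i})}^2+D
\qquad(\nu\le q<Q).
\]
\end{assumption}

This is their Assumption 1 with $A_i=B_i=0$ for $i>\nu$, as in their theorem, except that we require nothing of the first $\nu$ epochs. We abbreviate $A=\sum_{i=1}^\nu A_i$ and $B=\sum_{i=0}^\nu B_i$.

\subsection{Main Theorem}

\begin{definition}[Smoothness]
A differentiable function $h$ is $L_{r,s}$-smooth if $\norm{\nabla h(\bx)-\nabla h(\by)}_r\le L_{r,s}\norm{\bx-\by}_s$ for all $\bx,\by$. We abbreviate $L_p=L_{p,p}$ and $L=L_{2,2}$.
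\end{definition}

\begin{theorem}\label{thm:SGD}
Suppose that every $f_n$ is $L_{2,p}$-smooth and that Assumption~\ref{asm:order} holds. If $\gamma L_{2,p}N\le\frac12$ and $\mu\coloneqq1-A-2\gamma^2L_{2,p}^2B>0$, then
\begin{equation}\label{eq:main}
\min_{q<Q}\norm{\nabla f(\bx_q)}^2\le\frac1Q\sum_{q<Q}\norm{\nabla f(\bx_q)}^2
\le c_1\frac{F_0}{\gamma NQ}+c_2\gamma^2L_{2,p}^2\Big(\frac1Q\sum_{i<\nu}\bar\phi_i^2+D\Big)
\end{equation}
with $c_1=2(1-A)/\mu$ and $c_2=2/\mu$.
\end{theorem}

The original theorem is a special case.

\begin{corollary}[{\citealp[Theorem 1]{li2025unified}}]\label{cor:original}
Suppose that $f$ is $L$-smooth, that every $f_n$ is $L_{2,p}$-smooth and $L_p$-smooth, and that Assumption~\ref{asm:order} holds with $A<1$ and $\beta\coloneqq\frac{B}{N^2(1-A)}<255$. If $\gamma\le\min\{\frac1{LN},\frac1{32L_{2,p}N},\frac1{32L_pN}\}$, then Ineq.~\eqref{eq:main} holds for all
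\begin{equation}\label{eq:constants}
c_1\ge\frac{512}{255-\beta},\qquad c_2\ge\frac{2c_1}{1-A}.
\end{equation}
\end{corollary}

The condition $A<1$ is implicit in the original, whose proof divides an inequality by $1-A$. It cannot be omitted: for $A>1$, \eqref{eq:constants} allows $c_2<0$, and a large $D$ then makes the bound negative.

\section{Case studies}
\label{sec:cases}

By Corollary~\ref{cor:original}, every application of the original theorem remains available. Two examples show the size of the new constants. Both use the following condition, which gives $\bar\phi_q\le N\varsigma$ by the triangle inequality.

\begin{assumption}\label{asm:deviation}
For some $\varsigma\ge0$, we have $\norm{\nabla f_n(\bx)-\nabla f(\bx)}\le\varsigma$ for all $n$ and $\bx$.
\end{assumption}

\begin{example}[Arbitrary permutations]
Let every $f_n$ be $L$-smooth and let $\gamma LN\le\frac12$. Take $p=2$, $\nu=0$, $B=0$ and $D=N^2\varsigma^2$. Then $\mu=1$, and
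\[
\min_{q<Q}\norm{\nabla f(\bx_q)}^2\le\frac{2F_0}{\gamma NQ}+2\gamma^2L^2N^2\varsigma^2.
\]
\end{example}

\begin{example}[Dependent permutations]
Let every $f_n$ be $L_{2,\infty}$-smooth and let $\gamma L_{2,\infty}N\le\frac12$. Suppose that Assumption~\ref{asm:order} holds with $p=\infty$, $\nu\le2$, $A\le\frac45$, $B\le\frac3{50}N^2$ and $D\le4C^2\varsigma^2$. Then $2\gamma^2L_{2,\infty}^2B\le\frac3{100}$ and $\mu\ge\frac{17}{100}$. Hence $c_1\le3$, $c_2\le12$, and
\[
\min_{q<Q}\norm{\nabla f(\bx_q)}^2\le\frac{3F_0}{\gamma NQ}+24\gamma^2L_{2,\infty}^2\varsigma^2\Big(\frac{N^2}{Q}+2C^2\Big).
\]
\end{example}

The high-probability recursions that \citet[Examples 4--6]{li2025unified} give for GraB and its variants have this form, with $C$ logarithmic. Their derivation is separate from the main theorem. It has its own step-size conditions and does use a drift bound, and we do not revisit it.

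\section{Federated Learning}
\label{sec:FL}

\textit{Setup.} Now each $f_n$ belongs to a client. The clients are served in the order $\pi_q$, in rounds of $S$, where $S$ divides $N$. Each takes $K$ local gradient steps, and the total update of the epoch is scaled by $\eta>0$. With $m(n)=S\lfloor n/S\rfloor$, Algorithm 2 of \citet{li2025unified} reads, for $0\le n<N$ and $0\le k<K$,
\begin{equation}\label{eq:FL}
\begin{aligned}
\bx_{q,k}^n&=\bx_q-\frac\gamma S\sum_{i<m(n)}\sum_{j<K}\nabla f_{\pi_q(i)}(\bx_{q,j}^i)-\gamma\sum_{j<k}\nabla f_{\pi_q(n)}(\bx_{q,j}^n),\\
\bx_{q+1}&=\bx_q-\frac{\eta\gamma}S\sum_{i<N}\sum_{j<K}\nabla f_{\pi_q(i)}(\bx_{q,j}^i).
\end{aligned}
\end{equation}
The order error $\bar\varphi_q$ is defined like $\bar\phi_q$, with the maximum restricted to multiples of $S$. Put $\tau=\gamma KN/S$.

\textit{Main theorem.} The next statement is Theorem 2 of \citet{li2025unified} with the conditions involving $L_p$ removed.

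\begin{theorem}\label{thm:FL}
Suppose that $f$ is $L$-smooth, that every $f_n$ is $L_{2,p}$-smooth, and that Assumption~\ref{asm:deviation} holds. Let $\bar\varphi_q$ satisfy Assumption~\ref{asm:order} with $A<1$ and $\beta<255$. If $\tau L_{2,p}\le\frac1{32}$ and $\eta\tau L\le1$, then, for $c_1,c_2$ as in \eqref{eq:constants},
\[
\min_{q<Q}\norm{\nabla f(\bx_q)}^2\le c_1\frac{F_0}{\eta\tau Q}+2c_1\gamma^2L_{2,p}^2K^2\varsigma^2
+c_2\frac{\gamma^2L_{2,p}^2K^2}{S^2}\Big(\frac1Q\sum_{i<\nu}\bar\varphi_i^2+D\Big).
\]
\end{theorem}

This theorem allows $\eta\tau L=1$, in which case the curvature of $f$ uses up the whole gain $V^2$. Its proof (Appendix~\ref{apx:FL}) therefore keeps one self-bounding line, unlike the proof of Theorem~\ref{thm:SGD}.

\section{Conclusion}

The order-error theorem for permutation-based SGD does not need a drift lemma. After the gradients are recentered, the descent inequality already contains the term that pays for the motion within an epoch.

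We leave two questions. One is whether the GraB recursions can also be derived without a drift bound. The other is whether the argument extends, under Assumption~\ref{asm:order}, to step sizes much larger than $1/(L_{2,p}N)$.

\clearpage
\begin{center}\LARGE Appendix\end{center}
\appendix

\section{Related Work}
\label{apx:related}

\textit{Nonconvex analyses of permutation-based SGD.} Drift bounds underlie the analyses of \citet{mishchenko2020random} and \citet{nguyen2021unified}, and the order-dependent analyses of \citet{mohtashami2022characterizing} and \citet{lu2022grab}. The closest proof to ours is that of \citet[Appendices E.2 and E.3]{li2025unified}, from which we keep the summation over epochs. More recently, \citet[Lemma 3.4]{mordukhovich2026inexact} solve a self-bounding inequality for the gradient errors instead of the iterates. \citet{koloskova2024convergence} work with blocks whose length depends on $\gamma$. They reach step sizes of order $1/L$, under a bound on prefix sums that is uniform in $\bx$. See \citet{emmanouilidis2027survey} for a survey. We know of no earlier proof of an order-error bound that dispenses with a separate estimate of the drift or of the gradient errors.

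\textit{Sources of the ingredients.} The vectors $\bv_n$ come from SVRG \citep{johnson2013accelerating}. \citet{malinovsky2021random} use them as the steps of a reshuffling method, and view them as gradients of linearly perturbed components. Here they are evaluated along plain SGD and are never computed. Subtracting prefix sums of frozen gradients from the iterates appears in \citet{mishchenko2020random}, where the gradients are frozen at the minimizer of a strongly convex problem. Paying for an estimator's error with its squared norm in the descent inequality is the mechanism of the nonconvex analyses of SARAH \citep{nguyen2017stochastic} and PAGE \citep{li2021page}. Our observation is that, after recentering, this mechanism works without any variance reduction in the algorithm, and that only the order error is left over.

\section{Theorem~\ref{thm:SGD}}
\label{apx:SGD}

Write $\ell=L_{2,p}$. We use the descent inequality \citep[Lemma 1.2.3]{nesterov2018lectures}: if $\nabla f$ is $M$-Lipschitz in the Euclidean norm, then
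\begin{equation}\label{eq:descent}
f(\bx)-f(\by)\ge\ip{\nabla f(\bx),\bx-\by}-\frac M2\norm{\bx-\by}^2\qquad\text{for all }\bx,\by.
\end{equation}
Since $f$ is the average of the $f_n$ and $\norm{\cdot}_p\le\norm{\cdot}$, we may take $M=\ell$.

\subsection{One Epoch of SGD}

\begin{lemma}\label{lem:epoch}
If every $f_n$ is $L_{2,p}$-smooth and $\gamma\ell N\le\frac12$, then every epoch of \eqref{eq:SGD} satisfies
\[
\norm{\nabla f(\bx_q)}^2\le\frac{2\big(f(\bx_q)-f(\bx_{q+1})\big)}{\gamma N}+2\gamma^2\ell^2\bar\phi_q^2.
\]
\end{lemma}

\begin{proof}
Omit the index $q$. Let $\bg=\nabla f(\bx)$, $\bv_n=\nabla f_{\pi(n)}(\bx^n)-\nabla f_{\pi(n)}(\bx)+\bg$ and $V=\big(\frac1N\sum_{n<N}\norm{\bv_n}^2\big)^{1/2}$. By \eqref{eq:SGD},
\begin{equation}\label{eq:identity}
\bx-\bx^n=\gamma\sum_{i<n}\bv_i+\gamma\sum_{i<n}\big(\nabla f_{\pi(i)}(\bx)-\bg\big)\qquad(0\le n\le N).
\end{equation}
The first sum has Euclidean norm, and hence $p$-norm, at most $\sum_{i<N}\norm{\bv_i}\le NV$. The second has $p$-norm at most $\bar\phi$. For $n<N$, the smoothness of $f_{\pi(n)}$ and $\gamma\ell N\le\frac12$ therefore give
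\begin{equation}\label{eq:error}
\norm{\bv_n-\bg}^2\le\ell^2\norm{\bx-\bx^n}_p^2\le\Big(\frac V2+\gamma\ell\bar\phi\Big)^2\le\frac{V^2}2+2\gamma^2\ell^2\bar\phi^2.
\end{equation}
For $n=N$ the second sum in \eqref{eq:identity} is zero, because $\pi$ is a permutation. Thus $\bx-\bx^N=\gamma\sum_{n<N}\bv_n$, which has norm at most $\gamma NV$. Apply \eqref{eq:descent}, then $2\ip{\bg,\bv_n}=\norm{\bg}^2+\norm{\bv_n}^2-\norm{\bv_n-\bg}^2$, and then \eqref{eq:error}:
\begin{align*}
\frac{2\big(f(\bx)-f(\bx^N)\big)}{\gamma N}
&\ge\frac2N\sum_{n<N}\ip{\bg,\bv_n}-\frac{V^2}2\\
&=\norm{\bg}^2+\frac{V^2}2-\frac1N\sum_{n<N}\norm{\bv_n-\bg}^2
\ \ge\ \norm{\bg}^2-2\gamma^2\ell^2\bar\phi^2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:SGD}}

\begin{proof}[Proof of Theorem~\ref{thm:SGD}]
Let $G$ and $\Phi$ be the averages of $\norm{\nabla f(\bx_q)}^2$ and $\bar\phi_q^2$ over $0\le q<Q$, and let $R=\frac1Q\sum_{i<\nu}\bar\phi_i^2+D$. Then
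\begin{equation}\label{eq:averages}
G\le\frac{2F_0}{\gamma NQ}+2\gamma^2\ell^2\Phi,
\qquad
\Phi\le A\Phi+BG+R.
\end{equation}
The first inequality is the telescoped average of Lemma~\ref{lem:epoch}. For the second, sum Assumption~\ref{asm:order} over $\nu\le q<Q$, bound each shifted sum of nonnegative terms by the full sum, and add $\sum_{i<\nu}\bar\phi_i^2$ to both sides.

Multiply the first inequality by $1-A\ge\mu>0$ and the second by $2\gamma^2\ell^2$, and add. The terms in $\Phi$ cancel, leaving
\[
\mu G\le\frac{2(1-A)F_0}{\gamma NQ}+2\gamma^2\ell^2R.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Since $\gamma\ell N\le\frac1{32}$,
\[
\frac{\mu}{2(1-A)}=\frac12-(\gamma\ell N)^2\beta\ge\frac{512-\beta}{1024}>\frac{255-\beta}{512}>0.
\]
So Theorem~\ref{thm:SGD} applies, and its constants $c_1$ and $c_2=c_1/(1-A)$ are smaller than those in \eqref{eq:constants}.
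\end{proof}

\section{Theorem~\ref{thm:FL}}
\label{apx:FL}

\begin{proof}[Proof of Theorem~\ref{thm:FL}]
Again write $\ell=L_{2,p}$, omit the index $q$, and let $\bx=\bx_q$ and $\bg=\nabla f(\bx)$. Put
\[
\bv_{n,k}=\nabla f_{\pi(n)}(\bx_k^n)-\nabla f_{\pi(n)}(\bx)+\bg,\qquad
r=\max_{n,k}\norm{\bv_{n,k}-\bg}.
\]
By \eqref{eq:FL}, the analogue of \eqref{eq:identity} is
\[
\bx-\bx_k^n=\frac\gamma S\sum_{i<m(n)}\sum_{j<K}\bv_{i,j}+\gamma\sum_{j<k}\bv_{n,j}
+\frac\tau N\sum_{i<m(n)}\big(\nabla f_{\pi(i)}(\bx)-\bg\big)+\gamma k\big(\nabla f_{\pi(n)}(\bx)-\bg\big).
\]
Each $\bv_{i,j}$ has norm at most $\norm{\bg}+r$. Their coefficients add up to at most $\frac\gamma S(N-S)K+\gamma K=\tau$. By smoothness,
\[
r\le\tau\ell\big(\norm{\bg}+r\big)+\tau\ell\bar\varphi/N+\gamma\ell K\varsigma.
\]
Since $\tau\ell\le\frac1{32}$ and $3(\frac{32}{31})^2\le4$, it follows that
\begin{equation}\label{eq:FL-error}
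r^2\le4\tau^2\ell^2\big(\norm{\bg}^2+\bar\varphi^2/N^2\big)+4\gamma^2\ell^2K^2\varsigma^2.
\end{equation}
Next, $\bx-\bx_{q+1}$ equals $\eta\tau$ times the average of the $\bv_{n,k}$. By \eqref{eq:descent} with $M=L$, the convexity of $\norm{\cdot}^2$ and $\eta\tau L\le1$,
\begin{equation}\label{eq:FL-descent}
\frac{2\big(f(\bx)-f(\bx_{q+1})\big)}{\eta\tau}
\ge\frac1{NK}\sum_{n,k}\Big(2\ip{\bg,\bv_{n,k}}-\norm{\bv_{n,k}}^2\Big)\ge\norm{\bg}^2-r^2.
\end{equation}
Define $G$, $\Phi$ and $R$ as before, with $\bar\varphi$ in place of $\bar\phi$. The second inequality of \eqref{eq:averages} used only Assumption~\ref{asm:order}, so $\Phi\le\beta N^2G+R/(1-A)$. Insert \eqref{eq:FL-error} into \eqref{eq:FL-descent}, average over $q$, and use this bound on $\Phi$:
\[
\Big(\frac12-2\tau^2\ell^2(1+\beta)\Big)G
\le\frac{F_0}{\eta\tau Q}+2\gamma^2\ell^2K^2\varsigma^2+\frac{2}{1-A}\cdot\frac{\gamma^2\ell^2K^2}{S^2}R.
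\]
The factor on the left is at least $\frac{255-\beta}{512}\ge\frac1{c_1}$, and $\min_{q<Q}\norm{\nabla f(\bx_q)}^2\le G$. This proves the theorem.
\end{proof}

\end{document}
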